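# When More Domains Hurt: Tight Thresholds for Aggregated Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

In *aggregated* domain generalization, a learner receives $n$ examples from each of $N$ random domains, but not the partition of the examples into domains. The existing guarantee for this setting improves with $N$. In this paper, we show that adding domains can instead destroy information, and we determine how quickly. Suppose that any two domains are within $\chi^2$-divergence $\kappa\ge1$, and that two distributions over domains give the same joint law to $r$ examples from one domain, where $n\ge 2r$. We prove that their aggregated samples are within total variation
$$O_r\big(\min\{1,\sqrt{(\kappa n)^r/N^{r-1}}\}\big)$$
in every dimension, and that this order is attained for all such $n$, all $N$ and all $\kappa\ge54$. In particular, only the pairwise statistics of a domain survive once $N\gg(\kappa n)^2$. For each $n\ge4$, we construct a classification problem with bounded $\kappa$ whose minimax excess risk without domain labels vanishes for $1\ll N\ll n^2$ and returns to that of random guessing for $N\gg n^2$. With domain labels, it decays exponentially in $N$.

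## 1. Introduction

A *domain-adaptive* classifier predicts from both an input and a description of its domain, usually a kernel mean embedding [2, 3]. Training one normally requires knowing which examples share a domain. Motivated by privacy, Thomas, Mahajan, Pentland and Dubey [1] study the setting where this information has been erased. Their algorithm, AdaClust, replaces the true domains by $K$ clusters. Their Theorem 1 bounds the generalization error, with probability $1-\delta$, by
$$O\Big(K^{-1/d_\star}+\sqrt{\log(KN/\delta)/n}+\sqrt{\log(nKN/\delta)/N}\Big),\tag{1}$$
where $d_\star$ is an effective dimension. They note that the dependence on $n$ and $N$ is the same as with domain labels.

There is a basic difference between the two settings, however. A learner with domain labels can always ignore extra domains, so its minimax risk never increases with $N$. A learner without labels cannot do this, and each new domain helps to hide the others. We ask how many domains it takes for this effect to defeat every algorithm. Our contributions are as follows.

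- We determine, up to constants depending on $r$, how well aggregated data can distinguish two populations of domains that agree on $r$-tuples of examples. For domains of $\chi^2$-diameter $\kappa\ge54$, with $r\ge2$ and $n\ge2r$, the worst-case threshold is $N\asymp(\kappa n)^{r/(r-1)}$ (Theorem 1).
- We construct learning problems, with input dimension of order $n$, whose minimax risk first falls and then rises to chance at this threshold. A linear-time algorithm succeeds for $1\ll N\ll(\kappa n)^{r/(r-1)}$ (Theorem 2).
- We deduce that no estimator based on aggregated data satisfies (1) with a constant that is uniform over the formal assumptions of [1] (Corollary 3).

## 2. Related Work

**Domain Generalization.** We use the two-stage model of Blanchard *et al.* [2], which also underlies [1, 3]. Zhu *et al.* [4] compare Bayes risks with and without domain information at prediction time. Our predictors have this information, and only the training partition is missing. Hanneke and Kpotufe [5] and Hanneke and Xu [6] show that more data need not enable adaptation in multitask learning. There the datasets remain separate and can be discarded. Nguyen *et al.* [7] show that an invariance objective can deteriorate as domains are added. The deterioration we prove applies to all learners.

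**Permutation Mixtures.** Han and Niles-Weed [8] and Liang and Han [9] give dimension-free comparisons between shuffled independent observations and i.i.d. ones. We take the $\chi^2$-diameter condition from [8]. That paper also bounds the effect of changing the law of one observation. The first inequality of our Lemma 1 is of this type, and we claim no novelty for it.

**Anonymous Messages.** Shuffling several messages per user hides high-order structure in the split-and-mix protocol of Ishai *et al.* [10], whose analysis was sharpened in [11, 12]. Ghazi *et al.* [12] use the first order at which two users' marginals differ to construct a distinguisher.

The closest result to ours is due to Shvets [13, Lemma 3.4]. It gives the exact asymptotic effect of changing one bundle of messages among $T$ i.i.d. ones. The effect has order $T^{-(r+1)/2}$ when the marginals first differ at order $r+1$. The alphabet and the bundle size are fixed there, and the constants depend on both. We change all $N$ bundles, allow any alphabet, and obtain the optimal joint dependence on $N$, $n$ and $\kappa$. A hierarchy of thresholds of a similar kind occurs for Wishart matrices [14].

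## 3. Approach

A *domain* $D$ is a probability distribution on a standard Borel space $\mathcal X\times\mathcal Y$. A *mother distribution* $\mathfrak P$ is a distribution over domains. We draw $N$ domains independently from $\mathfrak P$, and then $n$ i.i.d. examples from each. The *aggregated sample* is the multiset of all $nN$ examples, and $\mathsf A(\mathfrak P)$ denotes its law.

The *$r$-point marginal* of $\mathfrak P$ is $\mathbb E_{D\sim\mathfrak P}D^{\otimes r}$, the joint law of $r$ examples from one random domain. For $r=1$ it is the pooled distribution. Throughout, $c,C>0$ are constants that depend only on $r$.

### 3.1 Hiding Examples and Hiding Domains

For domains of $\chi^2$-diameter $\kappa$, changing the law of one example changes the aggregated law by $O(\sqrt{\kappa/(nN)})$. A domain has $n$ examples, so each order in a Taylor expansion of its contribution costs a factor $\rho\asymp\sqrt{\kappa n/N}$. If the $r$-point marginals agree, the first $r$ orders cancel. Lindeberg's replacement argument then bounds the cost of changing all domains by $N\rho^{r+1}$. For $r=2$, this is small only when $N\gg(\kappa n)^3$.

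That argument ignores the fact that a whole domain is also hidden among the other domains. Our main step uses this fact to replace one factor $\rho$ by $N^{-1/2}$. The resulting bound is $\sqrt N\rho^r$, and the next construction shows that it cannot be improved.

### 3.2 The Parity Instance

Fix integers $r\ge1$, $n\ge2r$ and $q\ge1$, and put $m=qn$. For each $s\in\{\pm1\}$ we define a mother distribution $\mathfrak P_s$.

**Domains.** A domain has signs $t=(t_0,\dots,t_r)\in\{\pm1\}^{r+1}$ and a *cell* $(u,j)\in[q]\times[n]$. All of these are independent and uniform.

**Examples.** An input $x=(a,v,b,z)$ and its label $y$ are drawn as follows.

1. The *type* $a$ is uniform on $\{0,\dots,r\}$.
2. Independently, $v$ is set to $u$ with probability $1/2$, and is otherwise drawn uniformly from $[q]$.
3. Given $(a,v)$, the variables $b,z_1,\dots,z_n$ are independent signs. The mean of $b$ is $t_a/2$, and the mean of $z_j$ is $(t_a/2)\mathbf 1\{v=u\}$. The other coordinates of $z$ have mean zero.
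4. The label $y$ is a sign with mean $s\,t_0\cdots t_r/2$, independent of $x$ given the domain.

For the feature $\phi(x)=b\,\mathbf e_a\in\mathbb R^{r+1}$, the mean embedding is $\Psi_D=\mathbb E_D\phi(x)=t/(2r+2)$. The Bayes classifier is therefore $s\prod_a\operatorname{sign}(\Psi_{D,a})$, and its error is $1/4$. The learner only has to find $s$.

> **Algorithm 1.**
>
> *Training.* For each type $a$ and cell $e=(u,j)$, let $Z_{a,e}$ be the sum of $z_j$ over all examples of type $a$ with $v=u$. For $a=0$, sum $yz_j$ instead. Compute
> $$S=\sum_{e}\prod_{a=0}^r Z_{a,e},\qquad \hat s=\operatorname{sign}(S),$$
> breaking a tie arbitrarily.
>
> *Inference.* On a domain $D$, predict $\hat s\prod_a\operatorname{sign}(\Psi_{D,a})$.

Training uses no domain labels. For fixed $r$, its running time is linear in the size of the data, since only the observed values of $v$ need to be considered.

## 4. Theoretical Guarantees

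**Background.** A predictor may depend on the input and on the exact input marginal of the test domain. Its *excess risk* on the parity instance is its classification error on a fresh domain minus $1/4$, averaged over the training sample. Random guessing has excess risk $1/4$.

Some overlap between domains is needed for aggregation to lose information: if each input carries a tag unique to its domain, the partition can be read off.

**Assumption 1** ($\kappa$-Overlap). *The two mother distributions are carried by a common set of domains, any two of which satisfy $\chi^2(D\|D')\le\kappa$. Here $\kappa\ge1$.*

**Results.** Our first theorem quantifies what aggregation erases.

**Theorem 1.** *Let $r\ge1$, $n\ge2r$ and $N\ge1$, and set*
$$\varepsilon=\sqrt{(\kappa n)^r/N^{r-1}}.$$

*(a) If $\mathfrak P,\mathfrak P'$ satisfy Assumption 1 and have the same $r$-point marginal, then*
$$\mathrm{TV}\big(\mathsf A(\mathfrak P),\mathsf A(\mathfrak P')\big)\le C\varepsilon .$$

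*(b) If $\kappa\ge54$, there is such a pair, on a finite space, whose distance is at least $c\min\{1,\varepsilon\}$.*

The same threshold governs learning.

**Theorem 2.** *Consider the parity instance with $r\ge1$, $n\ge2r$ and $m=qn$. For every $N\ge1$:*

*(a) With domain labels, a learner has excess risk at most $e^{-cN}$ for both values of $s$.*

*(b) Without domain labels, Algorithm 1 has excess risk at most $C\big(1/N+N^{r-1}/m^r\big)$ for both values of $s$.*

*(c) Without domain labels, every learner has excess risk at least $\frac14-C\sqrt{m^r/N^{r-1}}$ for some $s$.*

**Remark 1** (Discussion). The instance does not depend on $N$. For $r=2$, $q=1$ and large $n$, the minimax excess risk on this one problem behaves as follows.

| Number of domains | With domain labels | Aggregated |
|---|---|---|
| $N=n$ | $\le e^{-cn}$ | $O(1/n)$ |
| $1\ll N\ll n^2$ | $\le e^{-cN}$ | $o(1)$ |
| $N\gg n^2$ | $\le e^{-cN}$ | $1/4-o(1)$ |

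**Remark 2** (Pairs can survive). For $r=1$, the two pooled distributions are equal, so no number of i.i.d. pooled examples reveals $s$. Yet Algorithm 1 has excess risk $O(1/N+1/m)$ for every $N$. Pairwise information can thus survive any amount of aggregation. Under Assumption 1, Theorem 1(a) shows that information of higher order cannot.

Finally, we return to the bound (1). As in [1], let $L(f,\Psi)$ be the expected loss of $f(x,\Psi_D)$. We take the hinge loss, and we let $\mathcal F$ be the unit ball of the reproducing kernel Hilbert space with kernel $e^{-\|\Psi-\Psi'\|^2/2}$, which is constant in $x$.

**Corollary 3.** *There is an absolute constant $C_0$ with the following property. For every positive multiple $K$ of $12$ and every $n\ge4$, there are a feature map and two mother distributions that satisfy the formal assumptions of [1] (recalled in Appendix D), with $d_\star=1$ and absolute constants. For every $N\ge C_0K^2n^2$ and every estimator $\widehat L$ computed from the aggregated sample, one of the two distributions gives*
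$$\mathbb P\Big(\sup_{f\in\mathcal F}|L(f,\Psi)-\widehat L(f)|>\tfrac1{4000}\Big)\ge\tfrac13 .$$

**Remark 3.** Take $n=K$, $N=\lceil C_0K^4\rceil$ and $\delta=1/4$. The expression in (1) then tends to zero as $K$ grows. Hence (1) cannot hold with a constant depending only on the loss, the kernel and the constants in the assumptions, for AdaClust or for any other method.

The gap in the proof of [1] is in its Lemma 2, which writes a centroid as an integral over its cluster without dividing by the cluster's mass. The corollary does not bear on the experimental findings of [1].

The proofs are in the Appendix.

## 5. Discussion and Conclusion

Without domain labels, the number of training domains is not always a resource. Under bounded overlap, any method that uses $N\gg(\kappa n)^2$ domains behaves almost identically on populations with the same two-point marginal. Below this scale, higher-order structure can be learned efficiently.

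Our matching example has dimension of order $n$, and the threshold may be smaller in fixed dimension. We have also not optimized the dependence on $r$. It would be useful to weaken Assumption 1 to an average overlap condition, and to determine how many domain labels suffice to restore monotonicity in $N$.

## Appendix A. Proof of Theorem 1(a)

**Parameters.** We may assume $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0=\varepsilon_0(r)$. Since $\kappa n\ge1$, this forces $r\ge2$, makes $N$ large, and makes $\kappa n/N=(\varepsilon^2/N)^{1/r}$ small. Put
$$Q=2r+1,\qquad B=\Big\lfloor\frac N{2Q(r+1)}\Big\rfloor,\qquad N_0=N-Q(r+1)B\ge \frac N2,$$
$$\eta=\sqrt{\kappa/(nB)},\qquad \rho=4n\eta .$$
For small $\varepsilon_0$ we have $B\ge1$, $\ 4\eta\le\rho\le1$ and $\sqrt N\rho^r\le C\varepsilon$.

**Measures on multisets.** For finite signed measures $U,U'$ on finite multisets of examples, let $UU'$ be the image of $U\otimes U'$ under multiset union. This product is bilinear, associative and commutative. The total variation norm satisfies $\|UU'\|\le\|U\|\|U'\|$, where probability measures have norm $1$.

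We identify a domain $D$ with the law of a singleton drawn from it. Then $D^n$ is the law of a multiset of $n$ i.i.d. examples from $D$.

Fix $\theta\in(0,1)$ and let $\mathfrak P_\theta=(1-\theta)\mathfrak P+\theta\mathfrak P'$. All random domains in this appendix are independent draws from $\mathfrak P_\theta$. With $M=\mathbb ED^n$, we have $\mathsf A(\mathfrak P_\theta)=M^N$.

If $U\ll M^k$, write $|U|_2$ for the $L^2(M^k)$ norm of its density. The size of the multisets determines $k$. Suppose that we draw $k$ domains and their examples, and weight the outcome by a random variable $w$. The weighted law of the aggregated sample has density $\mathbb E[w\mid\text{multiset}]$, so its $|\cdot|_2$ norm is at most $(\mathbb Ew^2)^{1/2}$. In particular, $|UU'|_2\le|U|_2|U'|_2$. Also $\|U\|\le|U|_2$ and $|M^k|_2=1$.

We first prove two lemmas. Write $\Gamma=M^{(r+1)B}$.

**Lemma 1** (Hiding an example). *Let $D,D'$ lie in the set of Assumption 1, and let $\Delta=D-D'$. There is a signed measure $W=W(D,D')\ll\Gamma$ such that*
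$$\|\Delta\Gamma\|\le2\eta,\qquad |W|_2\le4\eta,\qquad\|D'W-\Delta\Gamma\|\le2\eta^{r+1}.$$

*Proof.* Let $G=M^B$ and $H=M^{B-1}\,\mathbb E D_1^{n-1}$, and set
$$V=DH-G,\qquad V'=D'H-G.$$
Draw domains $D_1,\dots,D_B$ with examples $\zeta_{il}$. Weighting by $(dD/dD_i)(\zeta_{il})$ redraws that one example from $D$, which gives the law $DH$. Hence $V$ is obtained from the weight
$$\frac1{nB}\sum_{i,l}\Big(\frac{dD}{dD_i}(\zeta_{il})-1\Big).$$
Given the domains, the summands are independent and centered, with variance at most $\kappa$. So $|V|_2\le\eta$, and likewise $|V'|_2\le\eta$.

Commutativity gives
$$\Delta G=D'V-DV',\qquad \Delta(G+V')=D'(V-V').$$
The first identity yields $\|\Delta\Gamma\|\le\|\Delta G\|\le2\eta$. Define
$$W=(V-V')\sum_{i=0}^{r-1}G^{r-i}(-V')^i .$$
Then $|W|_2\le2\eta/(1-\eta)\le4\eta$. By the second identity and telescoping,
$$D'W=\Delta G\big(G^r-(-V')^r\big).$$
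This differs from $\Delta\Gamma$ by at most $\|\Delta G\|\|V'\|^r\le2\eta^{r+1}$. ∎

Let $g=d(\mathfrak P'-\mathfrak P)/d\mathfrak P_\theta$. If $p,p'$ are densities of $\mathfrak P,\mathfrak P'$, then
$$\frac{(p'-p)^2}{(1-\theta)p+\theta p'}\le\frac{p'}\theta+\frac p{1-\theta}.$$
Thus $\|g\|_2^2\le1/(\theta(1-\theta))$. Also $\mathbb Eg=0$ and $\mathbb E|g|\le2$. For a family of measures $U(D,D')$, define
$$\langle U\rangle=\mathbb E_{D,D'}\big[g(D)U(D,D')\big]\,M^{N_0-1},$$
so that $\|\langle U\rangle\|\le2\sup\|U\|$.

**Lemma 2** (Hiding a domain). *If $U(D,D')\ll\Gamma^Q$ and $|U(D,D')|_2\le\sigma$ for all $D,D'$, then*
$$\big|\langle(D^n-D'^n)U\rangle\big|_2\le\frac{2\sigma\|g\|_2}{\sqrt{N_0}},$$
*where the density on the left is taken with respect to $M^N$.*

*Proof.* Let $h(D,D';\cdot)$ be the density of $U(D,D')$. Draw $D_1,\dots,D_{N_0}$ with their examples, and independently draw $\omega\sim\Gamma^Q$. The union of everything drawn has law $M^N$. Put
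$$w_i=g(D_i)\,\mathbb E_{D'}h(D_i,D';\omega)-\mathbb E_D\big[g(D)h(D,D_i;\omega)\big].$$
Weighting by the first term gives $\langle D^nU\rangle$, and weighting by the second gives $\langle D'^nU\rangle$. This holds for every $i$. The weight $N_0^{-1}\sum_iw_i$ therefore gives the measure in the lemma.

Given $\omega$, the $w_i$ are i.i.d. They are centered, because their two terms have the same conditional mean. By Jensen's inequality each term has $L^2$ norm at most $\sigma\|g\|_2$. Hence the average of the $w_i$ has second moment at most $4\sigma^2\|g\|_2^2/N_0$. ∎

*Proof of Theorem 1(a).* Define
$$P_k=n^kD'^{\,n-k}\Delta^k\Gamma^Q\qquad(1\le k\le2r),$$
$$F_k=n^k(D^n-D'^n)W^k\Gamma^{Q-k}\qquad(0\le k<2r).$$
These have three properties:
$$\frac d{d\theta}M^N=N\langle F_0\rangle,\qquad \langle P_k\rangle=0\ \text{ for } k\le r,\qquad|\langle F_k\rangle|_2\le\frac{2\rho^k\|g\|_2}{\sqrt{N_0}}.\tag{2}$$
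The first follows from $dM/d\theta=\mathbb E[g(D)D^n]$ and $\mathbb Eg=0$. For the second, expand $\Delta^k$ and note that equality of the $r$-point marginals gives $\mathbb E[g(D)D^i]=0$ for $0\le i\le r$. The third is Lemma 2.

**Step 1: expansion.** Let $c_j=\binom nj/n^j$, so that $c_1=1$ and $0\le c_j\le1$. We claim that, for $k=0$ and for $r\le k<2r$,
$$\Big\|F_k-\sum_{j=1}^{2r-k}c_jP_{k+j}\Big\|\le C\rho^{2r+1}.\tag{3}$$

Apply Taylor's formula with integral remainder to $\tau\mapsto(D'+\tau\Delta)^n$. Each $D'+\tau\Delta$ with $\tau\in[0,1]$ is a probability measure, so
$$D^n-D'^n=\sum_{j=1}^{2r-k}\binom nj D'^{\,n-j}\Delta^j+\Delta^{Q-k}R,\qquad\|R\|\le\binom n{Q-k}.$$
The contribution of the remainder to $F_k$ has norm at most
$$n^Q\|\Delta\Gamma\|^{Q-k}\|W\|^k\le\rho^{2r+1}.$$
Since $j+k\le2r\le n$, the $j$th term contributes
$$c_j\,n^{j+k}D'^{\,n-j-k}\,\Delta^j\,\Gamma^{Q-k}(D'W)^k .$$
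For $k=0$ this is exactly $c_jP_j$.

For $k\ge r$, replacing $(D'W)^k$ by $(\Delta\Gamma)^k$ turns the term into $c_jP_{k+j}$. Lemma 1 gives
$$\|(D'W)^k-(\Delta\Gamma)^k\|\le k(4\eta)^{k-1}\cdot2\eta^{r+1}.$$
Since $j\le Q-k$, it also gives $\|\Delta^j\Gamma^{Q-k}\|\le(2\eta)^j$. The replacement therefore costs at most $k\rho^{j+k}\eta^r\le k\rho^{2r+1}$. This proves (3).

**Step 2: elimination.** Choose $\beta_r,\dots,\beta_{2r-1}$ to solve
$$\sum_{k=r}^{l-1}\beta_kc_{l-k}=c_l\qquad(r<l\le2r).$$
The system is triangular with unit diagonal, and induction gives $|\beta_k|\le2^{k-r}$. By (3),
$$\Big\|F_0-\sum_{l=1}^rc_lP_l-\sum_{k=r}^{2r-1}\beta_kF_k\Big\|\le C\rho^{2r+1}.$$

**Step 3: integration.** Apply $N\langle\cdot\rangle$ and use (2), together with $\sqrt N\rho^r\le C\varepsilon$ and $\rho\le1$. We obtain
$$\frac d{d\theta}\mathsf A(\mathfrak P_\theta)=U_\theta+R_\theta,\qquad|U_\theta|_2\le\frac{C\varepsilon}{\sqrt{\theta(1-\theta)}},\qquad\|R_\theta\|\le C\varepsilon^2.\tag{4}$$
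Here $U_\theta=N\sum_k\beta_k\langle F_k\rangle$, and its density is taken with respect to $\mathsf A(\mathfrak P_\theta)$. Since $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$, integrating (4) proves the claim. ∎

## Appendix B. Proof of Theorem 2

**Lemma 3.** *The pair $\mathfrak P_+,\mathfrak P_-$ satisfies Assumption 1 with $\kappa=54q$, and the two have the same $r$-point marginal.*

*Proof.* The likelihood ratio between two domains is a product of factors for $v$, $b$, $z$ and $y$. These are at most $q+1$, $3$, $3$ and $3$. The ratio, and hence the $\chi^2$-divergence, is at most $27(q+1)\le54q$.

Next, condition on the types of $r$ examples from one domain. Some type $a$ is missing, and the inputs do not depend on $t_a$. So $t_0\cdots t_r$ is a uniform sign independent of the inputs. Multiplying it by $s$ leaves the joint law of the inputs and labels unchanged. ∎

Let $\lambda=N/m$. Let $\mathbb E_\theta$ refer to the mother distribution $(1-\theta)\mathfrak P_-+\theta\mathfrak P_+$, under which each domain has its own independent sign $s$.

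**Lemma 4.** *There is $\alpha\in[c,1]$ such that, for every $\theta\in[0,1]$,*
$$\mathbb E_\theta S=(2\theta-1)\alpha Nn^{r+1},\qquad\|S-\mathbb E_\theta S\|_p^2\le CNn^{2r+2}(1+\lambda^r).$$
*The inequality holds for $p=2$, and also for $p=4$ if $\lambda\ge1$.*

*Proof.* We use two standard inequalities.

- Rosenthal [15]: if $X_i$ are independent and centered, $|X_i|\le n$ and $\sum\mathbb EX_i^2\le n^2\tau$, then $\mathbb E(\sum X_i)^{2k}\le C_kn^{2k}(\tau+\tau^k)$ for integers $k\ge1$.
- Burkholder [16], combined with Minkowski's inequality: martingale differences satisfy $\|\sum d_i\|_p^2\le C\sum\|d_i\|_p^2$ for $p\in\{2,4\}$.

Let $\mathcal G$ record all domain parameters, and the values $(a,v,y)$ of every example in every domain. Let $e_i=(u_i,j_i)$ be the cell of domain $i$, and let $I_{i,a}$ be its set of examples of type $a$ with $v=u_i$. Put
$$\xi_{i,0}=\frac{t_{i,0}}2\sum_{I_{i,0}}y,\qquad\xi_{i,a}=\frac{t_{i,a}}2|I_{i,a}|\quad(a\ge1).$$
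The pairs $(e_i,\xi_i)$ are i.i.d., $\xi_i$ is independent of $e_i$, and $|\xi_{i,a}|\le n$.

Given $\mathcal G$, the variables $Z_{a,e}$ use disjoint sets of independent signs. They are therefore conditionally independent, with means
$$\mu_{a,e}=\sum_i\mathbf 1\{e_i=e\}\xi_{i,a}.$$
It follows that $\bar S:=\mathbb E[S\mid\mathcal G]=\sum_e\prod_a\mu_{a,e}$.

**Mean.** Let $J$ be a nonempty proper subset of $\{0,\dots,r\}$. Given $t_i$, the mean of $\prod_{a\in J}\xi_{i,a}$ is a constant multiple of $\prod_{a\in J}t_{i,a}$ if $0\notin J$, and of $\prod_{a\notin J}t_{i,a}$ if $0\in J$. In both cases it averages to zero.

In the expansion of $\mathbb E\bar S$, only terms that take all $r+1$ factors from one domain remain. The sizes $|I_{i,a}|$ are multinomial counts, each with probability $(q+1)/(2q(r+1))$. Hence
$$\mathbb E_\theta S=N\,\frac{2\theta-1}{2^{r+2}}\;n(n-1)\cdots(n-r)\Big(\frac{q+1}{2q(r+1)}\Big)^{r+1}.$$
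This has the stated form because $n\ge r+1$.

**Moments of one cell.** Each $Z_{a,e}$ is a sum of $N$ i.i.d. centered contributions, one per domain, bounded by $n$. For $e=(u,j)$, the conditional variance of a contribution is at most the number of that domain's examples with $v=u$. This number has mean $n/q$. So each contribution has second moment at most $n^2/m+n/q=2n^2/m$. Rosenthal's inequality gives
$$\mathbb EZ_{a,e}^{2k}\le C_kn^{2k}(\lambda+\lambda^k).\tag{5}$$
The same bound holds for $\mu_{a,e}$, and for the sum $\mu^{(i)}_{a,e}$ that omits domain $i$.

**Fluctuation given $\mathcal G$.** The difference $S-\bar S$ is a sum of $m$ conditionally independent centered terms. By Burkholder's inequality, Hölder's inequality and (5),
$$\|S-\bar S\|_p^2\le Cm\,n^{2r+2}\big(\lambda+\lambda^{p(r+1)/2}\big)^{2/p}.$$
In both cases of the lemma, this is at most $CNn^{2r+2}(1+\lambda^r)$.

**Fluctuation of $\bar S$.** Let $\bar S^{(i)}$ be $\bar S$ with domain $i$ omitted. Only the cell $e_i$ changes, so
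$$|\bar S-\bar S^{(i)}|\le Cn\big(n+\max_a|\mu^{(i)}_{a,e_i}|\big)^r .$$
Since $\mu^{(i)}$ is independent of $e_i$, (5) gives
$$\|\bar S-\bar S^{(i)}\|_p^2\le Cn^{2r+2}(1+\lambda^r).$$
Now reveal the pairs $(e_i,\xi_i)$ in order. The $i$th martingale difference of $\bar S$ equals that of $\bar S-\bar S^{(i)}$, so its norm is at most $2\|\bar S-\bar S^{(i)}\|_p$. Burkholder's inequality bounds $\|\bar S-\mathbb E\bar S\|_p^2$ by $CNn^{2r+2}(1+\lambda^r)$. The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* A predictor $f$ has excess risk $\frac12\mathbb P(f\ne s\,t_0\cdots t_r)$.

(a) Within each domain and for each $a$, sum $b$ over the examples of type $a$, using $yb$ when $a=0$. Multiply these $r+1$ sums. The resulting $N$ variables are i.i.d. and bounded by $n^{r+1}$, with mean
$$s\,\frac{n(n-1)\cdots(n-r)}{2^{r+2}(r+1)^{r+1}}.$$
By Hoeffding's inequality, the sign of their sum equals $s$ except with probability $e^{-cN}$.

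(b) Chebyshev's inequality and Lemma 4 give
$$\mathbb P(\hat s\ne s)\le C\,\frac{1+\lambda^r}N=C\Big(\frac1N+\frac{N^{r-1}}{m^r}\Big).$$

(c) The joint law of $t$, the test input and the test domain's input marginal does not depend on $s$. So the two excess risks of any fixed predictor lie in $[0,\frac12]$ and sum to $\frac12$. For any learner, the two expected excess risks therefore sum to at least
$$\tfrac12\big(1-\mathrm{TV}(\mathsf A(\mathfrak P_+),\mathsf A(\mathfrak P_-))\big).$$
Lemma 3 and Theorem 1(a) finish the proof. ∎

## Appendix C. Proof of Theorem 1(b)

Use the parity instance with $q=\lfloor\kappa/54\rfloor$. Replacing $\kappa$ by $54q$ changes $\varepsilon$ by a bounded factor, so we may assume $\varepsilon^2=54^rN/\lambda^r$. Let $\nu=\mathsf A(\mathfrak P_+)-\mathsf A(\mathfrak P_-)$, and let $\varepsilon_1\le\varepsilon_0$ be a small constant fixed below.

**Case $\varepsilon\le\varepsilon_1$.** Here $r\ge2$, and $\lambda^{r-1}=54^rm/\varepsilon^2$ shows that $\lambda\ge1$. Put
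$$X=S/(Nn^{2r+2}\lambda^r)^{1/2}.$$
Lemma 4 gives $\int X\,d\nu\ge c\varepsilon$, and $\mathbb E_\theta X^4\le C$ for all $\theta$. For a constant $T\le\varepsilon^{-1/2}$, split the integral into three regions.

- The region $|X|\le T$ contributes at most $T\|\nu\|$.
- On $T<|X|\le\varepsilon^{-1/2}$, use (4), Cauchy–Schwarz and $\mathbb E_\theta X^2\mathbf 1\{|X|>T\}\le C/T^2$. The contribution is at most $C\varepsilon/T+C\varepsilon^{3/2}$.
- The region $|X|>\varepsilon^{-1/2}$ contributes at most $\varepsilon^{3/2}(\mathbb E_0X^4+\mathbb E_1X^4)$.

Therefore
$$c\varepsilon\le T\|\nu\|+C\varepsilon/T+C\varepsilon^{3/2}.$$
Choosing $T$ large and then $\varepsilon_1$ small gives $\|\nu\|\ge c\varepsilon/(2T)$.

**Case $\varepsilon>\varepsilon_1$.** Lemma 4 gives
$$\mathbb E_0S^2+\mathbb E_1S^2\le C(1+\varepsilon_1^{-2})(\mathbb E_1S)^2.$$
By Cauchy–Schwarz,
$$(2\,\mathbb E_1S)^2=\Big(\int S\,d\nu\Big)^2\le\|\nu\|\,(\mathbb E_0S^2+\mathbb E_1S^2).$$
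Hence $\|\nu\|\ge c$. ∎

## Appendix D. Proof of Corollary 3

The appendix of [1] takes $\|\phi\|\le1$ and considers two optimal $K$-clusterings: one of the features $\phi(x)$, and one of the embeddings $\Psi_D$. It makes two assumptions.

1. The expected distance from $\phi(x)$ to its centroid is $O(K^{-1/d_\star})$. Moreover, two independent pairs $(x,D)$ share a cluster in exactly one of the two clusterings with probability $O(\sigma K^{-1/d_\star})$, where $\sigma^2=\mathbb E\|\phi(x)\|^2$.
2. With probability $1-\delta$, the optimal feature centroids of the sample are within $O(\sqrt{\log(nKN/\delta)/(nN)})$ of the population ones. We compare matched centroids, as in the informal statement in [1].

**The instance.** Take the parity instance with $r=2$ and $q=K/12$. Append an independent uniform sign $w$ to each input, which does not affect Lemma 3. Set
$$\phi(x)=(b\,\mathbf e_a,\ v/q,\ w)/\sqrt3 .$$
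Under either mother distribution, $\phi(x)$ is uniform on $K$ points. The embedding $\Psi_D$ is an injective function of $(t,u)$, so it is uniform on $8q$ points. Its first three coordinates are $\Psi_{D,a}=t_a/(6\sqrt3)$.

**The assumptions.** Both optimal clusterings have cost zero and separate all of these points. The probability in the first assumption is at most $1/K+1/(8q)=5/(2K)$, and $\sigma^2\ge2/3$. So the first assumption holds with $d_\star=1$.

The $K$ values of $\phi$ also have cost zero on every sample. They are always optimal sample centroids, and they are the only ones once every value has occurred. Breaking ties in their favor, the second assumption holds with zero error.

**The lower bound.** The kernel has the expansion
$$e^{-\|\Psi-\Psi'\|^2/2}=e^{-\|\Psi\|^2/2}e^{-\|\Psi'\|^2/2}\sum_{\mathbf k}\frac{\Psi^{\mathbf k}\Psi'^{\mathbf k}}{\mathbf k!}$$
over multi-indices $\mathbf k$. Hence $f_0(\Psi)=\Psi_0\Psi_1\Psi_2\,e^{-\|\Psi\|^2/2}$ belongs to $\mathcal F$. Since $|f_0|\le1$, its hinge risk under $\mathfrak P_s$ is $1-s\gamma/2$, where
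$$\gamma=\mathbb E|f_0(\Psi_D)|\ge(6\sqrt3)^{-3}e^{-1/2}>1/2000 .$$
The two events $\{|\widehat L(f_0)-(1-s\gamma/2)|\le1/4000\}$, for $s=\pm1$, are therefore disjoint.

For $N\ge C_0K^2n^2$ with $C_0$ large, Theorem 1(a) bounds the total variation between the two aggregated laws by $1/3$. The probabilities of the two events, each under its own law, then sum to at most $4/3$. One of them is at most $2/3$, which proves the corollary. ∎
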